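# Is there a hard phase in matrix sensing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with a Gaussian design, there is often a range of sample sizes in which no known efficient method attains the Bayes risk. For a few rotationally invariant priors on matrices, no such hard phase has been observed. We prove that its absence is a general fact. We construct one polynomial-time estimator, which is given neither the prior nor the noise level. For every $m\times n$ matrix, its test error is within a factor $1+\varepsilon$ of that of the Bayes estimator that knows all the singular values and has slightly fewer samples. The result is non-asymptotic. It holds for every spectrum and aspect ratio once the sample size exceeds $\min(m,n)$ by a polylogarithmic factor, and it identifies the Bayes risk through a scalar equation. The main step shows that the Bayes risk of matrix denoising, divided by the noise variance, is essentially increasing in the signal-to-noise ratio.

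*Keywords:* Bayes risk, Dyson Brownian motion, matrix sensing, noise sensitivity, statistical–computational gap.

## 1 Introduction

Matrix sensing is the problem of estimating an $m\times n$ matrix $X$, with $m\le n$, from the observations
$$y_i=\langle A_i,X\rangle+\sigma w_i,\qquad i=1,\dots,M,\tag{1}$$
where the $A_i$ are known Gaussian matrices and the $w_i$ are Gaussian noise variables. The test error of an estimator is $\mathrm{Err}(\hat X)=\sigma^2+\mathbb E\|\hat X-X\|^2$.

Optimal rates for low-rank matrices are classical [8, 26]. Sharp constants are more delicate, and nuclear norm minimization does not attain them [12, 27]. Xu, Maillard, Zdeborová and Krzakala [31] determined the limiting Bayes risk for a class of rotationally invariant priors when $m\asymp n$ and $M\asymp mn$. The limit comes from the globally optimal solution of a fixed point equation, whereas message passing stops at the first solution it meets.

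For vectors with independent entries, these two solutions can be far apart. The resulting range of sample sizes is called a *hard phase* [19]. For Wishart-type matrix priors, no hard phase was found [14, 21]. It is natural to ask whether this is special to those priors, or whether *every* kind of spectral structure can be exploited optimally in polynomial time.

We show that the second alternative holds. Our contributions are as follows.

1. We give a Lipschitz matrix denoiser that uses no prior and nearly attains the Bayes risk for every spectrum, with a finite-sample error bound.
2. We prove that the Bayes denoising risk divided by the noise variance increases with the signal-to-noise ratio, up to the same error.
3. We determine the Bayes risk in (1) for every spectrum once $M\ge m\cdot\mathrm{polylog}$, and attain it with a single efficient algorithm. This algorithm is asymptotically Bayes optimal for all invariant priors, and sharply minimax over all invariant classes, within the range of Assumption 3 below.

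***Related Works.*** The formula in [31] is proved in the proportional limit, for priors with a density given by a strongly convex potential. That paper also covers nonlinear channels and rank-one designs, which we do not treat. Message passing for matrix sensing was studied in [14, 21, 27], and its state evolution is justified for a fixed number of iterations in [4, 23]. Such equations have been used heuristically outside the proportional regime to predict scaling laws for power-law spectra [9]. Our bounds are multiplicative, so they remain informative in that setting.

Asymptotically optimal matrix denoisers are known at bounded rank [15] and in several growing-rank regimes [7, 24, 29]. Ours is a regularized relative of Stein's isotonized eigenvalue estimator [28].

Several ideas in the proofs come from earlier work:

- The role of a monotone ratio of risk to noise variance in state evolution is explained in [13].
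- The comparison of matrix entropy with logarithmic energy goes back to Voiculescu [30].
- The comparison of a gradient flow with its implicit Euler step is standard [1].
- Gaussian conditioning for iterative algorithms was developed in [3, 5, 20].
- Proving optimality of an algorithm by integrating its error is the area argument of [11, 22]; see also [25].

***Notations.*** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $e_i$ for the standard basis vectors. The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural.

Section 2 states the results and Section 3 discusses their limits. All proofs are in Section 4.

## 2 Main Results

We make three assumptions.

**Assumption 1** (Signal space). The matrix $X$ belongs to one of the Euclidean spaces $\mathcal E$ below, on which the group $G$ acts by rotations. We put $N=\dim\mathcal E$.

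| $\mathcal E$ | $G$ | spectrum $\mathrm{sp}(Y)\in\mathbb R^m$, in decreasing order | roots $\alpha$, with $i<j$ |
|---|---|---|---|
| symmetric matrices, $m=n$ | $O(m)$ | eigenvalues | $e_i-e_j$ |
| $\mathbb R^{m\times n}$, $m<n$ | $O(m)\times O(n)$ | singular values | $e_i\pm e_j$ and $e_1,\dots,e_m$ |
| $\mathbb R^{m\times m}$, $m=n\ge2$ | $SO(m)\times SO(m)$ | singular values, the last one multiplied by the sign of $\det Y$ | $e_i\pm e_j$ |

**Assumption 2** (Gaussian design and noise). The $A_i$ are standard Gaussian in $\mathcal E$, the $w_i$ are standard normal, all are independent, and $\sigma>0$.

**Assumption 3** (Dynamic range). A number $\ell$ is known such that $\max\{3,n,M,\|X\|/\sigma\}\le e^{\ell}$.

Assumption 1 places no condition on the rank, the spectrum or the aspect ratio. Assumption 2 is the usual setting for sharp risk calculations. Assumption 3 holds with $\ell=O(\log n)$ when $M$ and the signal-to-noise ratio are polynomial in $n$.

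Our benchmark is an oracle that knows the spectrum of $X$. Let $\mathsf X$ be uniformly distributed on the orbit $G\cdot X$, and let $Z$ be standard Gaussian in $\mathcal E$. Define
$$\mathrm{mmse}(\lambda)=\mathbb E\big\|\mathsf X-\mathbb E[\mathsf X\mid\sqrt\lambda\,\mathsf X+Z]\big\|^2,\qquad D(\lambda)=\lambda\,\mathrm{mmse}(\lambda).$$
We call $D$ the *noise sensitivity*. Let $\mathcal B(M)$ be the test error of the posterior mean of $\mathsf X$ given $M$ samples from (1). No rotation-equivariant estimator has test error below $\mathcal B(M)$ at $X$, whatever its running time.

### 2.1 Noise sensitivity analysis of matrix denoising

Give the roots $e_i\pm e_j$ multiplicity $k_\alpha=1$, and the roots $e_i$ multiplicity $k_\alpha=n-m$. Spectra lie in the closure $\bar W$ of the cone $W=\{x:\langle\alpha,x\rangle>0\text{ for all }\alpha\}$. On $W$, define
$$V(x)=\sum_\alpha k_\alpha\log\langle\alpha,x\rangle,\qquad h=\nabla V,\qquad U(x)=\tfrac12\|x\|^2-V(x).$$
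The function $U$ is 1-strongly convex and tends to infinity at $\partial W$. For $s\in(0,1]$ and $v\in\bar W$, let
$$x_s(v)=\arg\min_{x\in W}\Big\{U(x)+\frac{\|x-v\|^2}{2s}\Big\},\qquad \xi_s(v)=\frac{1+s}{s}\big(v-x_s(v)\big).$$
Our denoiser keeps the singular vectors (or eigenvectors) of its input and replaces the spectrum $v$ by the projection of $\xi_s(v)$ onto $\bar W$:
$$\eta_s\big(o\cdot\mathrm{diag}(v)\big)=o\cdot\mathrm{diag}\big(\Pi_{\bar W}\,\xi_s(v)\big),\qquad o\in G,\ v\in\bar W.$$

In the next two theorems, $\lambda\ge0$, $s\in(0,1/2]$ and $L=\log\max\{3,\,n,\,1/s,\,2\sqrt\lambda\|X\|\}$.

**Theorem 1.** *The map $\eta_s$ is well defined and $(2/s)$-Lipschitz. For every $X\in\mathcal E$,*
$$\mathbb E\big\|\eta_s(\sqrt\lambda X+Z)-\sqrt\lambda X\big\|^2\le(1+Cs)D(\lambda)+\frac{CmL}{s}.$$

**Theorem 2.** *For every $X\in\mathcal E$ and all $0\le\lambda'\le\lambda$,*
$$D(\lambda')\le(1+s)^2D(\lambda)+\frac{CmL}{s}.$$

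Both theorems are proved in Section 4.1.

**Remark 1.** The additive errors scale with the number $m$ of singular values, while $D$ can be as large as $N$. The bounds are therefore sharp to first order whenever $D\gg mL$.

**Remark 2.** Theorem 2 has no analogue for priors with independent entries. For a vector of random signs, the noise sensitivity is proportional to the dimension at $\lambda=1$ and tends to zero as $\lambda\to\infty$. This decrease is what allows several fixed points.

### 2.2 An efficient estimator that attains the Bayes risk

The algorithm has parameters $\delta$ and $\ell$. For use in the lower bound, it also accepts an independent side observation $Y_0=\sqrt{\lambda_0}X+Z_0$. The estimator itself takes $\lambda_0=0$.

**Algorithm 1.** Put $T=\lceil4\ell/\delta\rceil$ and $s=c_0\delta$, where $c_0$ is a small absolute constant. Split the $M$ samples into $T$ auxiliary blocks of size $M_1=\lfloor\delta M/T\rfloor$ and a main block of size $M_0=M-TM_1$. For $p\in\mathbb R^{M_0}$ write $\mathcal A^*p=\sum_ip_iA_i$, where the sum is over the main block. Start from $X_1=0$, and for $t=1,\dots,T$ do the following.

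1. Form the residual vectors $(y_i-\langle A_i,X_r\rangle)_i$, $r=1,\dots,t$, on the main block. Apply Gram–Schmidt, discarding dependent vectors, to obtain $p_1,\dots,p_k$.
2. Form the same residual vectors on the $t$-th auxiliary block, divide them by $\sqrt{M_1}$, and apply Gram–Schmidt. Let $a\in\mathbb R^k$ be the coordinates of the last vector in the resulting basis.
3. Set $\theta_t=M_0/\|a\|^2$, $\lambda_t=\lambda_0+\theta_t$, and
$$Y_t=\frac1{\sqrt{\lambda_t}}\Big[\sqrt{\lambda_0}\,Y_0+\theta_t\Big(X_t+\frac1{\sqrt{M_0}}\sum_{j\le k}a_j\mathcal A^*p_j\Big)\Big],\qquad X_{t+1}=\frac{\eta_s(Y_t)}{\sqrt{\lambda_t}}.$$

Output the projection $\hat X$ of $X_{T+1}$ onto the centered ball of radius $2(M^{-1}\sum_iy_i^2)^{1/2}$.

Each iteration requires a spectral decomposition, a strongly convex minimization in $m$ variables, and a projection onto a polyhedral cone. Moderate precision is enough, since an error of norm at most one in evaluating $\eta_s$ is absorbed in (9) below. The running time is thus polynomial in $n$, $M$, $\ell$ and $1/\delta$.

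**Theorem 3.** *There are absolute constants $C,c$ with the following property. Suppose that Assumptions 1–3 hold, that $\varepsilon\in(0,1/2)$, and that $M\ge m(\ell/\varepsilon)^C$. Let $\lambda_*$ be any solution of*
$$\lambda\big(\sigma^2+\mathrm{mmse}(\lambda)\big)=M.\tag{2}$$
*Put $M_+=\lceil(1+\varepsilon)M\rceil$ and $M_-=\lfloor(1-\varepsilon)M\rfloor$. Let $\hat X$ be the output of Algorithm 1 on $M_+$ samples, with parameters $c\varepsilon$ and $2\ell$. Then*

(i) $\mathrm{Err}(\hat X)\le(1+\varepsilon)M/\lambda_*$;

(ii) $\mathcal B(M_-)\ge(1-\varepsilon)M/\lambda_*$.

*In particular, $\mathrm{Err}(\hat X)\le(1+4\varepsilon)\mathcal B(M_-)$ for every such $X$.*

**Corollary 1.** *Under the conditions of Theorem 3, the same estimator $\hat X$ has the following two properties.*

(a) *For every $G$-invariant prior on $\{\|X\|\le e^\ell\sigma\}$, its average test error is at most $1+4\varepsilon$ times the Bayes test error with $M_-$ samples.*

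(b) *For every $G$-invariant subset of this ball, its worst-case test error is at most $1+4\varepsilon$ times the minimax test error with $M_-$ samples.*

The proofs are in Section 4.2.

**Remark 3.** Equation (2) is the state evolution equation for a linear Gaussian channel. Its left side is $\sigma^2\lambda+D(\lambda)$, which is essentially increasing by Theorem 2. This is why any solution may be used, and why there is no hard phase.

**Remark 4.** Theorem 3 applies to power-law spectra, to spectra with ties or outliers, and to sample sizes such as $M=n^{3/2}$ with $m=n$. Corollary 1(b) covers, for example, all Schatten-$q$ balls with $q>0$, without knowledge of $q$ or of the radius.

**Remark 5.** The slack in the sample size matters only at low noise, where the risk can fall steeply with $M$. Suppose that $\|X\|\le\kappa\sigma$. Let $\lambda_1\le\lambda_2$ be the smallest solutions of (2) for two sample sizes of the form $(1+O(\varepsilon))M$. Theorem 2 gives
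$$\sigma^2(\lambda_2-\lambda_1)=O(\varepsilon M)=O\big(\varepsilon\lambda_1(1+\kappa^2)\sigma^2\big).$$
The algorithm then matches the oracle on the *same* number of samples, up to a factor $1+O(\varepsilon(1+\kappa^2))$.

## 3 Discussions

We have shown that in Gaussian matrix sensing, neither knowledge of the spectrum nor unlimited computation improves the test error to first order. Three questions remain.

1. The theorem does not cover $M<m\cdot\mathrm{polylog}$, which includes the critical sample sizes for nearly square matrices of bounded rank. The exponent $C$ given by our proof is large, and we have not optimized it.
2. The proof uses the Gaussian design and the linear channel. Rank-one designs, which describe quadratic neural networks, would need a non-asymptotic universality argument.
3. The lower bound requires $\sigma>0$, although $\sigma$ may be polynomially small, or smaller at the price of a larger $\ell$. A bound with no dependence on $\|X\|/\sigma$ would be of interest.

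## 4 Proof

Section 4.1 treats denoising and Section 4.2 treats sensing. Deterministic properties of the spectral maps are proved in Section 4.3. The standard facts (R1)–(R5) are stated in Section 4.4.

### 4.1 Proofs of Theorems 1 and 2

#### 4.1.1 Sketch of the proof

Write $S=\sqrt\lambda\,\mathsf X$, $Y=S+Z$ and $v=\mathrm{sp}(Y)$, so that $D(\lambda)$ is the Bayes risk for estimating $S$. We compare it with the proxy
$$D_u(\lambda)=\|S\|^2-\mathbb E\|\xi_u(v)\|^2,\qquad u\in(0,1].$$
Integration by parts shows that the proxy bounds the risk of $\eta_u$ from above. A coupling of Dyson Brownian motions shows that the proxy is exactly monotone in $\lambda$. An entropy estimate bounds an average of the proxy by the Bayes risk.

The log-likelihood ratio of $Y$ with respect to $Z$ is
$$\mathcal L(Y)=\log\mathbb E_S\exp\big(\langle S,Y\rangle-\|S\|^2/2\big).$$
It is smooth, convex, $G$-invariant and $\|S\|$-Lipschitz, and its gradient is $\mathbb E[S\mid Y]$. Put $\mathcal L_0(x)=\mathcal L(\mathrm{diag}(x))$ and $\zeta=\nabla\mathcal L_0(v)$.

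The gradient of an invariant function is normal to the orbits. Hence (R1) gives $\mathbb E[S\mid Y]=o\cdot\mathrm{diag}(\zeta)$ when $Y=o\cdot\mathrm{diag}(v)$.

The function $\mathcal L_0$ is convex and invariant under the reflection in each root. Monotonicity of its gradient between $v$ and the reflection of $v$ gives $\langle\alpha,\zeta\rangle\langle\alpha,v\rangle\ge0$. Thus $\zeta\in\bar W$.

By (R2), the density of $v$ on $W$ is
$$p=e^{\mathcal L_0-U}/\mathcal Z,\qquad \mathcal Z=\int_We^{-U}.\tag{3}$$

#### 4.1.2 The risk of the denoiser

**Lemma 1.** *For $u\in(0,1]$, we have $D(\lambda)\le\mathbb E\|\eta_u(Y)-S\|^2\le D_u(\lambda)+4m/u$.*

*Proof.* The first inequality holds by the definition of $D$. For the second, put $g_u=\nabla U(x_u)=(v-x_u)/u$, so that $\xi_u=(1+u)g_u$. Strong convexity gives $\langle\nabla U(v)-g_u,g_u\rangle\ge u\|g_u\|^2$. Equivalently,
$$\langle\nabla U(v),\xi_u\rangle\ge\|\xi_u\|^2.$$

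The identity minus a proximal map is nonexpansive. So $\xi_u$ is $(2/u)$-Lipschitz, and $\operatorname{div}\xi_u\le2m/u$.

The function $e^V$ is a polynomial that vanishes on $\partial W$, and $p$ has Gaussian tails. Therefore $\int_W\operatorname{div}(p\,\xi_u)=0$, which by (3) gives
$$\mathbb E\langle\xi_u,\zeta\rangle=\mathbb E\langle\xi_u,\nabla U(v)\rangle-\mathbb E\operatorname{div}\xi_u\ge\mathbb E\|\xi_u\|^2-2m/u.$$

Projection onto $\bar W$ does not increase the distance to $\zeta$. By orthogonality of the posterior mean,
$$\mathbb E\|\eta_u(Y)-S\|^2\le D(\lambda)+\mathbb E\|\xi_u-\zeta\|^2\le D(\lambda)+\mathbb E\|\zeta\|^2-\mathbb E\|\xi_u\|^2+4m/u.$$
Finally, $D(\lambda)+\mathbb E\|\zeta\|^2=\|S\|^2$. ∎

#### 4.1.3 Monotonicity of the proxy

**Lemma 2.** *$D_u(\lambda)$ is nondecreasing in $u$ and in $\lambda$.*

*Proof.* Let $H=\nabla^2U(x_u)\succeq I$. Differentiating $x_u+u\nabla U(x_u)=v$ gives $\partial_ug_u=-H(I+uH)^{-1}g_u$. Hence $\partial_u\|g_u\|^2\le-2\|g_u\|^2/(1+u)$. So $\|\xi_u\|$ is nonincreasing in $u$, which proves the first claim.

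For the second claim, write $x=x_u(v)$. Then $v=(1+u)x-uh(x)$ and $\xi_u=(1+u)(x-h(x))$. Since $\langle x,h(x)\rangle=\sum_\alpha k_\alpha=N-m$,
$$\|v\|^2-\|\xi_u\|^2=2(1+u)(N-m)-(1+2u)\|h(x)\|^2.$$
As $\mathbb E\|v\|^2=\|S\|^2+N$, it suffices to show that $\mathbb E\|h(x_u(v))\|^2$ is nonincreasing in $\lambda$. The proxy is continuous in $X$, so we may assume that $\mathrm{sp}(X)\in W$. Likewise we may assume $0<\lambda<\lambda'$.

Solve the equation in (R3) from the starting points $\sqrt\lambda\,\mathrm{sp}(X)$ and $\sqrt{\lambda'}\,\mathrm{sp}(X)$, with the same Brownian motion. The noise cancels in the difference of the two solutions, so Lemma 6(b) applies. At time one we obtain a coupling of the two spectra with $v'-v\in\bar W$.

The point $x_u(v)$ is the limit of the flow $\dot x=v-(1+u)x+uh(x)$. Indeed, this is the gradient flow of a strongly convex function whose sublevel sets are compact subsets of $W$. Run the flows for $v$ and $v'$ from the same point. Lemma 6(b) gives $x_u(v')-x_u(v)\in\bar W$. Lemma 6(a) then gives $\|h(x_u(v'))\|\le\|h(x_u(v))\|$. ∎

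#### 4.1.4 An entropy bound

**Lemma 3.** *Suppose that $\max\{3,n,\|S\|\}\le e^L$ and $u_0:=e^{-2L}<s\le1$. Then*
$$\int_{u_0}^s\Big[D_u(\lambda)-(1+s)^2D\Big(\frac{\lambda}{(1+s)^2}\Big)\Big]\frac{du}{(1+u)^2}\le CmL.$$

*Proof.* Let $U_u(v)$ be the minimum value in the definition of $x_u(v)$. For $t\in[0,1]$, put
$$v_t=\mathrm{sp}(tS+Z),\qquad Q(t)=\mathbb E\big\|\mathbb E[S\mid tS+Z]\big\|^2,$$
and let $K(t)$ be the relative entropy of $tS+Z$ with respect to $Z$. The function $Q$ is nondecreasing. Since $K(t)=t^2\|S\|^2/2-I(S;tS+Z)$, (R4) gives $K'(t)=tQ(t)$. Set $\tau=1/(1+s)$.

*Step 1: an upper bound on $\mathbb EU_s(v)$.* The law of $v_\tau$ is the same for every $S$ on the orbit. Each of its coordinates is a 1-Lipschitz function of $Z$, and so has variance at most one. Its differential entropy is therefore at most $\frac m2\log(2\pi e)$. Formula (3), applied to the signal $\tau S$, gives
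$$\mathbb EU(v_\tau)\le K(\tau)-\log\mathcal Z+Cm.$$

The densities of $tS+Z$ satisfy the continuity equation with velocity field $\mathbb E[S\mid tS+Z=\cdot\,]$. This field is smooth, bounded and Lipschitz, so its flow transports these densities. By Cauchy–Schwarz, the flow couples $\tau S+Z$ and $S+Z$ with mean squared distance at most $(1-\tau)\int_\tau^1Q$. By (R1), the same bound holds for their spectra.

Use $v_\tau$ as a competitor in the definition of $U_s(v)$, and note that $(1-\tau)/s=\tau$. This gives
$$\mathbb EU_s(v)\le K(\tau)-\log\mathcal Z+\frac\tau2\int_\tau^1Q(t)\,dt+Cm.\tag{4}$$

*Step 2: a lower bound on $\mathbb EU_{u_0}(v)$.* Fix $v$ and put $x=x_{u_0}(v)$. Let $\mathcal C$ be the open cube of side $e^{-3L}$ centered at $e^{-3L}(m,m-1,\dots,1)$. Then $\mathcal C\subset W$, and $\|d\|\le2e^{-3L/2}$ for $d\in\mathcal C$. For such $d$ we have $V(x+d)\ge V(x)$. Also,
$$\mathcal L_0(x+d)\ge\mathcal L_0(v)-e^L\|v-x\|-e^L\|d\|,\qquad e^L\|v-x\|\le\frac{\|v-x\|^2}{2u_0}+\frac12.$$
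Integrating the density (3) over $x+\mathcal C$ yields
$$\log\mathcal Z\ge-3mL+\mathcal L_0(v)-U_{u_0}(v)-\tfrac12-2e^{-3L/2}\big(e^L+\|x\|+1\big).$$

The identity $(1+u_0)\|x\|^2=\langle x,v\rangle+u_0(N-m)$ implies $\|x\|\le\|v\|+\sqrt N$. Hence $\mathbb E\|x\|\le3e^L$. Since $\mathbb E\mathcal L_0(v)=K(1)$, we obtain
$$\mathbb EU_{u_0}(v)\ge K(1)-\log\mathcal Z-CmL.\tag{5}$$

*Step 3: subtraction.* We have $\partial_uU_u=-\|g_u\|^2/2$. Subtracting (4) from (5) therefore gives
$$\frac12\int_{u_0}^s\frac{\mathbb E\|\xi_u\|^2}{(1+u)^2}\,du\ \ge\ \int_\tau^1\Big(t-\frac\tau2\Big)Q(t)\,dt-CmL\ \ge\ \frac{1-\tau}{2}\,Q(\tau)-CmL.$$
The lemma follows, because $\int_{u_0}^s(1+u)^{-2}du\le1-\tau$ and $\|S\|^2-Q(\tau)=\tau^{-2}D(\tau^2\lambda)$. ∎

#### 4.1.5 Completion of the proofs

With $L$ as in the theorems, $u_0\le s/3$. Each of the intervals $[u_0,s]$ and $[s,2s]$ then has mass at least $s/4$ under $du/(1+u)^2$. Also, $\int_{u_0}^14m\,du/u=8mL$.

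*Proof of Theorem 2.* Put $\tilde\lambda=(1+s)^2\lambda$. Lemmas 1 and 2 give
$$D_u(\tilde\lambda)\ge D_u(\lambda')\ge D(\lambda')-4m/u.$$
Substituting this into Lemma 3, applied at $\tilde\lambda$, shows that $D(\lambda')-(1+s)^2D(\lambda)\le CmL/s$. ∎

*Proof of Theorem 1.* The first assertion is Lemma 7. By Theorem 2,
$$(1+2s)^2D\big(\lambda/(1+2s)^2\big)\le(1+Cs)D(\lambda)+CmL/s.$$
Lemma 3, with $2s$ in place of $s$, now gives
$$\int_{u_0}^{2s}\big[D_u(\lambda)-D(\lambda)\big]\frac{du}{(1+u)^2}\le Cs^2D(\lambda)+CmL.$$
On $[u_0,s]$ the bracket is at least $-4m/u$, by Lemma 1. On $[s,2s]$ it is at least $D_s(\lambda)-D(\lambda)$, by Lemma 2. Hence
$$D_s(\lambda)\le(1+Cs)D(\lambda)+CmL/s.$$
Lemma 1 bounds the risk averaged over the orbit. Since $\eta_s$ is equivariant, its risk is constant on the orbit. ∎

### 4.2 Proofs of Theorem 3 and Corollary 1

#### 4.2.1 Sketch of the proof

The algorithm is scale equivariant, so we take $\sigma=1$. Put
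$$R(\lambda)=1+\mathrm{mmse}(\lambda),\qquad g(\lambda)=\lambda R(\lambda)=\lambda+D(\lambda).$$
The function $R$ is continuous and nonincreasing, and $1\le R(\lambda)\le1+\min\{\|X\|^2,N/\lambda\}$. In particular, (2) has a solution.

We first show that $Y_t$ is very close to a Gaussian observation of $X$ at signal-to-noise ratio $\lambda_t$. Theorems 1 and 2 then make the error contract until it reaches the level given by (2).

For the lower bound, we run the same algorithm with other sample sizes and with side observations. Varying the sample size bounds the mutual information from above, and varying the side observation bounds it from below. The two bounds agree, which forces the Bayes risk to match the error of the algorithm.

#### 4.2.2 Analysis of the algorithm

**Lemma 4.** *Let $\mathbb A$ be an $M_0\times(N+1)$ standard Gaussian matrix, independent of some external data. For $j\le\min\{M_0,N+1\}$, choose orthonormal vectors $q_j$ successively, as functions of the external data and of $(\mathbb Aq_i,\mathbb A^\top p_i)_{i<j}$. Here $p_1,p_2,\dots$ result from applying Gram–Schmidt to $\mathbb Aq_1,\mathbb Aq_2,\dots$. Then, on an enlarged probability space,*
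$$\mathbb A^\top p_j=\chi_jq_j+z_j-\sum_{i\le j}\langle q_i,z_j\rangle q_i.$$
*The variable $\chi_j$ has the chi distribution with $M_0-j+1$ degrees of freedom. The vector $z_j$ is standard Gaussian conditionally on the external data, on $q_1,\dots,q_j$ and on $z_1,\dots,z_{j-1}$.*

*Proof.* Let $P$ and $P'$ be the projections onto the orthogonal complements of $\{p_i\}_{i<j}$ and $\{q_i\}_{i<j}$. We argue by induction, with the hypothesis that $P\mathbb AP'$ is a standard Gaussian map between these complements, conditionally on the past.

Under this hypothesis, $P\mathbb Aq_j=\chi_jp_j$ has the stated norm. For $i<j$ we have $\langle p_j,\mathbb Aq_i\rangle=0$, since $\mathbb Aq_i\in\mathrm{span}(p_1,\dots,p_i)$. So the component of $\mathbb A^\top p_j$ in $\mathrm{span}(q_1,\dots,q_j)$ is $\chi_jq_j$.

Given the past and $\mathbb Aq_j$, the remaining component is standard Gaussian in the orthogonal complement. Adding an independent standard Gaussian vector in $\mathrm{span}(q_1,\dots,q_j)$ defines $z_j$. The block of $\mathbb A$ orthogonal to both $p_j$ and $q_j$ has not been exposed, which continues the induction. ∎

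**Proposition 1.** *There is an absolute constant $\delta_0\le1/100$ such that the following holds. Suppose that $\delta\le\delta_0$, $0\le\lambda_0\le u$, $\max\{3,n,M,\|X\|,u\}\le e^\ell$ and $M\ge m(\ell/\delta)^{11}$. If*
$$(u-\lambda_0)R(u)\le(1-25\delta)M,\tag{6}$$
*then Algorithm 1 satisfies $\mathrm{Err}(\hat X)\le(1+21\delta)R(u)$.*

*Proof.* We fix $c_0$ first and then take $\delta_0$ small. Let $\mathbb A$ have rows $(A_i,w_i)$, where $i$ ranges over the main block. Put $E_t=(X-X_t,1)\in\mathcal E\oplus\mathbb R$ and $\rho_t=\|E_t\|^2$. The residual vector of $X_t$ is $\mathbb AE_t$.

*Step 1: the effective observation.* Let $q_1,q_2,\dots$ result from applying Gram–Schmidt to $E_1,E_2,\dots$, continued arbitrarily if the algorithm produces fewer vectors. Lemma 4 applies, with the auxiliary blocks and $Z_0$ as the external data. Let $Z_j$ be the $\mathcal E$-component of $z_j$, adding independent copies if $T>N+1$. Then $Z_0,\dots,Z_T$ are independent standard Gaussian matrices.

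At iteration $t$, write $E_t=\sum_{j\le k}b_jq_j$, so that $\|b\|^2=\rho_t$. The $t$-th auxiliary block is independent of $E_1,\dots,E_t$. Hence $a=\Gamma b/\sqrt{M_1}$, where $\Gamma$ is the triangular factor in the QR decomposition of an $M_1\times k$ standard Gaussian matrix. The diagonal entries of $\Gamma$ are chi variables with at least $M_1-T+1$ degrees of freedom, and the entries above the diagonal are standard normal.

By (R5) and a union bound, with probability at least $1-e^{-T^2/4}$, all of the following are at most $T$ in absolute value, at every iteration:

- the differences $\chi_j-\sqrt{M_0}$;
- the products $\langle q_i,z_j\rangle$ with $i\le j$;
- the entries of $\Gamma-\sqrt{M_1}I$.

On this event, $\|a-b\|\le T^2\|b\|/\sqrt{M_1}\le\delta\|b\|/3$. Therefore
$$(1-\delta)M_0/\rho_t\le\theta_t\le2M_0/\rho_t.\tag{7}$$
Lemma 4 also gives
$$X_t+\frac1{\sqrt{M_0}}\sum_ja_j\mathcal A^*p_j=X+\frac1{\sqrt{M_0}}\sum_ja_jZ_j+\Delta,\qquad\|\Delta\|\le\frac{CT^2\|b\|}{\sqrt{M_1}}.$$
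Since $M_0/M_1\le T^2$, we have $\sqrt{\theta_t}\|\Delta\|\le CT^3$. Thus, for some random unit vector $\beta\in\mathbb R^{T+1}$,
$$\Big\|Y_t-\sqrt{\lambda_t}X-\sum_{j=0}^T\beta_jZ_j\Big\|\le CT^3.\tag{8}$$

*Step 2: uniform denoising.* For $\mu\in[0,e^\ell]$ and a unit vector $\beta$, let
$$f(\mu,\beta)=\Big\|\eta_s\Big(\mu X+\sum_j\beta_jZ_j\Big)-\mu X\Big\|.$$
For fixed arguments, (R5) gives $f\le\mathbb Ef+2T/s$ except with probability $e^{-T^2/2}$. Except with the same probability, $\sum_j\|Z_j\|^2\le e^{C\ell}$. In that case both $f$ and $\mathbb Ef$ are $e^{C\ell}$-Lipschitz in $(\mu,\beta)$.

Take a net of cardinality $e^{CT\ell}\le e^{T^2/4}$. A union bound shows that $f\le\mathbb Ef+3T/s$ for all arguments, except with probability $2e^{-T^2/4}$.

By (7), $\lambda_t\le u+2M\le e^{2\ell}$. Theorem 1 and (8) therefore give
$$\sqrt{\lambda_t}\,\|X_{t+1}-X\|\le\Big((1+Cs)D(\lambda_t)+\frac{Cm\ell}{s}\Big)^{1/2}+\frac{CT^3}{s}.\tag{9}$$
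Square this using $(x+y)^2\le(1+\delta/4)x^2+(1+4/\delta)y^2$. The lower bound on $M$ yields $\lambda_t\|X_{t+1}-X\|^2\le(1+\delta)D(\lambda_t)+\delta M_0$. By (7), $M_0/\lambda_t\le2\rho_t$, and so
$$\rho_{t+1}\le(1+\delta)R(\lambda_t)+2\delta\rho_t.$$

*Step 3: contraction.* If $\lambda_t\ge u$, then $R(\lambda_t)\le R(u)$. If $\lambda_t<u$, Theorem 2 gives $g(\lambda_t)\le(1+\delta)g(u)+\delta M_0$. In both cases, the ratio $r_t=\rho_t/R(u)$ satisfies
$$r_{t+1}\le(1+\delta)^2\max\{1,u/\lambda_t\}+5\delta r_t.$$

From (6), (7) and $M_0\ge(1-\delta)M$,
$$\lambda_t\ge\lambda_0+\frac{1+20\delta}{r_t}(u-\lambda_0)\ge u\min\Big\{1,\frac{1+20\delta}{r_t}\Big\}.$$
Consequently
$$r_{t+1}\le\Big[\frac{(1+\delta)^2}{1+20\delta}+5\delta\Big]\max\{r_t,1+20\delta\}\le(1-\delta)\max\{r_t,1+20\delta\}.$$
Since $r_1\le e^{3\ell}$ and $(1-\delta)^T\le e^{-4\ell}$, we obtain $r_{T+1}\le1+20\delta$.

*Step 4: the exceptional event.* The sum $\sum_iy_i^2$ is $1+\|X\|^2$ times a chi-square variable with $M$ degrees of freedom. Except with probability $e^{-cM}$, the final ball contains $X$, and the projection does not increase the error.

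The total failure probability is at most $e^{-T^2/5}$. By Cauchy–Schwarz, the failure event contributes at most $C(1+\|X\|^2)e^{-T^2/10}\le\delta$ to the test error. ∎

*Proof of Theorem 3(i).* Apply Proposition 1 with $M_+$ samples, with $2\ell$ in place of $\ell$, and with $\delta=c\varepsilon$, $\lambda_0=0$ and $u=\lambda_*\le M$. Condition (6) holds for $c\le1/50$, and $R(\lambda_*)=M/\lambda_*$. ∎

#### 4.2.3 The mutual information

Let $\mathcal B_j(\lambda)$ be the Bayes test error given $j$ samples and the side observation $\sqrt\lambda\,\mathsf X+Z$. Let $F_j(\lambda)$ be *twice* the mutual information between $\mathsf X$ and the $j$ samples, conditional on that side observation. We use three facts:
$$F_j(\lambda)/j\ \text{ is nonincreasing in }j,\tag{10}$$
$$F_{j+1}(0)-F_j(0)\le\log\mathcal B(j),\tag{11}$$
$$F_j(\lambda)-F_j(\lambda')=\int_\lambda^{\lambda'}\big(R(t)-\mathcal B_j(t)\big)\,dt.\tag{12}$$

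For the first two, note that $(F_{j+1}-F_j)/2$ is the entropy of $y_{j+1}$ given $A_{j+1}$ and the earlier observations, minus the entropy of the noise. Conditioning reduces entropy and the samples are exchangeable, which gives (10). The Gaussian maximum entropy bound gives (11). For (12), expand the information in the samples and the side observation in both orders, and apply (R4).

Let $\nu=-dR$, a nonatomic measure on $[0,\infty)$. Define
$$\psi(t)=\int\mathbf 1\{g(u)>t\}\frac{\nu(du)}{R(u)},\qquad\Psi(x)=\int_0^x\psi(t)\,dt=\int\min\Big\{u,\frac x{R(u)}\Big\}\nu(du).$$
Note that $\int_u^\infty d\nu/R=\log R(u)$. The function $\psi$ is nonincreasing, and $0\le\psi\le\log R(0)\le3\ell$.

Put $\gamma=c\varepsilon^2/\ell$, $\delta=\gamma^2$ and $j_0=\lceil m(4\ell/\delta)^{11}\rceil$. If the exponent in Theorem 3 is large enough, then $j_0\le\delta M$. We use Proposition 1 with this $\delta$ and with $4\ell$ in place of $\ell$. It applies at every point of the orbit, so it bounds $\mathcal B_j(\lambda)$ from above. Theorem 2 also gives
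$$g(\lambda')\le(1+\delta)g(\lambda)+\delta M/3,\qquad\lambda'\le\lambda\le e^{4\ell}.\tag{13}$$

**Lemma 5.** *For every integer $x\in[M/3,M]$, we have $|F_x(0)-\Psi(x)|\le C\gamma\ell M$.*

*Proof.*

**The upper bound.** For $j_0\le j<x$, let $u$ be the largest number with $g(u)\le(1-25\delta)j$. Since $g>(1-25\delta)j$ on $(u,\infty)$, we have $\log R(u)\le\psi((1-25\delta)j)$. Proposition 1 gives
$$\log\mathcal B(j)\le\psi\big((1-25\delta)j\big)+21\delta.$$
For $j<j_0$ we use $\log\mathcal B(j)\le3\ell$. Summing (11),
$$F_x(0)\le3\ell j_0+\frac{\Psi(x)}{1-25\delta}+21\delta x\le\Psi(x)+C\delta\ell M.$$

**The lower bound.** When the side observation is strong, the gain from $x$ samples may be smaller than the error in Proposition 1. We therefore let the sample size grow with $\lambda$. Put $\Lambda=N/\gamma$, and for $\lambda\le\Lambda$ define
$$\bar g(\lambda)=\max_{t\le\lambda}g(t),\qquad J(\lambda)=\max\big\{x,\lceil\gamma\bar g(\lambda)\rceil\big\}.$$
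Both $\Lambda$ and $J$ are at most $e^{4\ell}$, and $J$ is a nondecreasing step function. Apply (12) on each step, (10) at each jump, and $F\ge0$ at the endpoint. This gives
$$\frac{F_x(0)}x\ge\int_0^\Lambda\frac{R(\lambda)-\mathcal B_{J(\lambda)}(\lambda)}{J(\lambda)}\,d\lambda.\tag{14}$$

Let $\mathcal S$ be the set of pairs $(\lambda,u)$ with $0\le\lambda\le u\le\Lambda$ and $(u-\lambda)R(u)\le(1-25\delta)J(\lambda)$. For fixed $\lambda$, apply Proposition 1 with the largest $u$ such that $(\lambda,u)\in\mathcal S$. We obtain
$$R(\lambda)-\mathcal B_{J(\lambda)}(\lambda)\ge\int\mathbf 1_{\mathcal S}(\lambda,u)\,\nu(du)-21\delta R(\lambda).\tag{15}$$
Since $R(\lambda)/J(\lambda)\le\min\{e^{3\ell},1/(\gamma\lambda)\}$, the last term costs at most $C\delta\ell/\gamma=C\gamma\ell$ in (14).

We claim that for every $u\le\Lambda$,
$$\int_0^u\frac{\mathbf 1_{\mathcal S}(\lambda,u)}{J(\lambda)}\,d\lambda\ge(1-C\gamma)\min\Big\{\frac ux,\frac1{R(u)}\Big\}.\tag{16}$$

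If $J(u)=x$, then $J=x$ on $[0,u]$, and (16) is immediate.

Otherwise $\gamma\bar g(u)>x$. Then (13) implies $\bar g(u)\le\frac32g(u)$, and hence $J(u)\le3\gamma g(u)$. Thus $w:=J(u)/R(u)\le3\gamma u$. Because $R$ is nonincreasing, $\bar g(\lambda)\ge(\lambda/u)\bar g(u)$ for $\lambda\le u$. For $\lambda\in[u-w,u]$ it follows that
$$J(\lambda)\ge(1-3\gamma)(J(u)-1)\ge(1-4\gamma)J(u).$$
So $(\lambda,u)\in\mathcal S$ on an interval of length $(1-25\delta)(1-4\gamma)w$. On that interval $J(\lambda)\le J(u)$, which proves (16).

Combine (14)–(16) by Fubini's theorem. The part of $\Psi(x)/x$ coming from $u>\Lambda$ is at most $\log R(\Lambda)\le\gamma$. Hence
$$\frac{F_x(0)}x\ge(1-C\gamma)\Big(\frac{\Psi(x)}x-\gamma\Big)-C\gamma\ell\ge\frac{\Psi(x)}x-C\gamma\ell.\qquad∎$$

#### 4.2.4 Completion of the proofs

*Proof of Theorem 3(ii).* Put $M'=\lfloor(1-\varepsilon/2)M\rfloor$. For $\lambda_*\le u\le M$, (13) gives $g(u)\ge(1-2\delta)M>M'$. For $u>M$ we have $g(u)\ge u>M'$. Therefore $\psi(M')\ge\log R(\lambda_*)$.

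The function $\mathcal B$ is nonincreasing. By (11) and Lemma 5,
$$(M'-M_-)\log\mathcal B(M_-)\ge F_{M'}(0)-F_{M_-}(0)\ge(M'-M_-)\psi(M')-C\gamma\ell M.$$
Since $M'-M_-\ge\varepsilon M/3$, we obtain
$$\log\mathcal B(M_-)\ge\log R(\lambda_*)-C\gamma\ell/\varepsilon.$$
The last term is at most $\varepsilon$ if the constant in the definition of $\gamma$ is small enough. ∎

*Proof of Corollary 1.* A $G$-invariant prior is a mixture of uniform distributions on orbits, and revealing the orbit can only lower the Bayes error. Averaging Theorem 3 over the orbits proves (a). The minimax error over an invariant set is at least the Bayes error on each of its orbits. Taking the supremum proves (b). ∎

### 4.3 Basic properties of the spectral maps

The *simple roots* are $\alpha_i=e_i-e_{i+1}$ for $i<m$. We add $\alpha_m=e_m$ in the second row of the table, and $\alpha_m=e_{m-1}+e_m$ in the third. Inspection shows the following.

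- Every root is a nonnegative combination of simple roots.
- Distinct simple roots have nonpositive inner product.
- The reflection in $\alpha_i$ permutes the roots other than $\alpha_i$ and preserves their multiplicities.

We call the numbers $\langle\alpha_i,x\rangle$ the *gaps* of $x$.

**Lemma 6.** (a) *For $x\in W$,*
$$\|h(x)\|^2=\sum_\alpha\frac{k_\alpha^2\|\alpha\|^2}{\langle\alpha,x\rangle^2}.$$

(b) *Let $x(t)$ and $x'(t)$ be continuous paths in $W$. Suppose that $d=x'-x$ satisfies*
$$\dot d=a\big(h(x')-h(x)\big)-a'd+f,$$
*with constants $a,a'\ge0$ and $f\in\bar W$. If $d(0)\in\bar W$, then $d(t)\in\bar W$ for all $t\ge0$.*

*Proof.* (a) In the symmetric case, $h_i=\sum_{j\ne i}(x_i-x_j)^{-1}$. In the other two cases,
$$h_i=\frac{n-m}{x_i}+\sum_{j\ne i}\frac{2x_i}{x_i^2-x_j^2}.$$
Expand $\sum_ih_i^2$. The terms with three distinct indices cancel, by the identity
$$\sum_{\rm cyclic}\frac{t_i^r}{(t_i-t_j)(t_i-t_k)}=0,\qquad r=0,1,$$
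used with $t_i=x_i$ or $t_i=x_i^2$. The cross terms containing $n-m$ cancel by antisymmetry in $(i,j)$. The remaining terms give the formula.

(b) Pair each root $\beta\ne\alpha_i$ that is not orthogonal to $\alpha_i$ with its reflection $\beta'$ in $\alpha_i$. This gives
$$\langle\alpha_i,h(x)\rangle=\frac{k_{\alpha_i}\|\alpha_i\|^2}{\langle\alpha_i,x\rangle}-\sum_{\{\beta,\beta'\}}\frac{2k_\beta\langle\alpha_i,\beta\rangle^2}{\|\alpha_i\|^2}\,\frac{\langle\alpha_i,x\rangle}{\langle\beta,x\rangle\langle\beta',x\rangle}.$$
The right side depends only on the gaps of $x$, and it is nondecreasing in every gap other than the $i$-th.

Integrate its derivatives along the segment from $x$ to $x'$. It follows that the gap vector of $d$ solves a linear differential system with continuous coefficients, nonnegative off-diagonal entries and nonnegative forcing. Such a system preserves nonnegativity. Indeed, on a bounded interval, multiplying the solution by $e^{\kappa t}$ for large $\kappa$ makes all coefficients nonnegative, and Picard iteration applies. ∎

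**Lemma 7.** *For $s\in(0,1]$, the map $\eta_s$ is well defined and Lipschitz with constant $\kappa=(1+s)/s$.*

*Proof.* The vector map $\varphi(v)=\Pi_{\bar W}\xi_s(v)$ is $\kappa$-Lipschitz. The optimality conditions for the projection read
$$\varphi=\xi_s+\sum_j\mu_j\alpha_j,\qquad\mu_j\ge0,\qquad\mu_j\langle\alpha_j,\varphi\rangle=0.$$
If $\langle\alpha_i,\varphi\rangle>0$, then $\mu_i=0$, and so $\langle\alpha_i,\varphi\rangle\le\langle\alpha_i,\xi_s\rangle$. Since $x_s(v)\in W$, we conclude that
$$0\le\langle\alpha_i,\varphi(v)\rangle\le\kappa\langle\alpha_i,v\rangle.\tag{17}$$

Fix $o,o'\in G$ and consider the bilinear form
$$\mathsf B(x,x')=\langle x,x'\rangle-\big\langle o\cdot\mathrm{diag}(x),\,o'\cdot\mathrm{diag}(x')\big\rangle.$$
It vanishes when either argument has all gaps equal to zero. So it is a bilinear form in the gaps, and by (R1) its coefficients are nonnegative. Thus (17) implies $\mathsf B(\varphi(v),\varphi(v'))\le\kappa^2\mathsf B(v,v')$.

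Finally,
$$\big\|o\cdot\mathrm{diag}(x)-o'\cdot\mathrm{diag}(x')\big\|^2=\|x-x'\|^2+2\mathsf B(x,x').$$
Applying this to $(\varphi(v),\varphi(v'))$ and to $(v,v')$ proves the Lipschitz bound. Applying the bound to two decompositions of one matrix shows that $\eta_s$ is well defined. ∎

### 4.4 Reference materials

Facts (R1)–(R3) hold in each of the three cases of Assumption 1.

**(R1) Spectral decomposition** [17, 18]. Every $Y\in\mathcal E$ equals $o\cdot\mathrm{diag}(\mathrm{sp}(Y))$ for some $o\in G$. The reflection in each root is induced by an element of $G$. For $v\in W$, the normal space to the orbit at $\mathrm{diag}(v)$ consists of the diagonal matrices. Moreover, $\langle Y,Y'\rangle\le\langle\mathrm{sp}(Y),\mathrm{sp}(Y')\rangle$. In particular, $\mathrm{sp}$ is 1-Lipschitz.

**(R2) Weyl's integration formula** [2, 17]. The image of Lebesgue measure under $\mathrm{sp}$ is a constant multiple of $e^{V(x)}dx$ on $W$.

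**(R3) Dyson Brownian motion** [2, 6, 10]. Let $B$ be a standard Brownian motion in $\mathbb R^m$, and let $S\in\mathcal E$ satisfy $\mathrm{sp}(S)\in W$. The equation
$$dv=dB+\tfrac12h(v)\,dt,\qquad v(0)=\mathrm{sp}(S),$$
has a unique strong solution. This solution stays in $W$, and $v(1)$ has the law of $\mathrm{sp}(S+Z)$.

**(R4) The I-MMSE identity** [16]. Let $\mathsf X$ be a bounded random vector, and let $Z$ be standard Gaussian and independent of $(\mathsf X,\mathcal D)$. Then
$$\frac d{d\lambda}I(\mathsf X;\sqrt\lambda\,\mathsf X+Z\mid\mathcal D)=\frac12\,\mathbb E\big\|\mathsf X-\mathbb E[\mathsf X\mid\sqrt\lambda\,\mathsf X+Z,\mathcal D]\big\|^2.$$

**(R5) Gaussian concentration.** If $f$ is $\kappa$-Lipschitz and $Z$ is standard Gaussian, then $\operatorname{Var}f(Z)\le\kappa^2$ and $\mathbb P\{f(Z)>\mathbb Ef(Z)+\kappa t\}\le e^{-t^2/2}$ for all $t\ge0$.
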